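# Replicating an Optimized System at Logarithmic Cost: Optimal Fixed Confidence Selection with a Convex–Concave Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking and selection procedures run on independent replications of each system. Such replications are not directly available when a system's performance is the optimal value of a stochastic program. We determine what it costs to produce them. The lower level is any convex or convex–concave problem on a Euclidean set of bounded diameter. It is accessed through stochastic subgradients with bounded sixteenth moment and function evaluations with bounded second moment.

We construct a replication with bias at most $b$ and bounded variance from one function evaluation and an expected $O(\log(2/b))$ subgradients. The constants do not depend on the dimension, and no smoothness, uniqueness or margin condition is needed. Given a known strong convexity–concavity modulus $\mu>0$, the replication is exactly unbiased at expected cost $O(\log(2/\mu))$. Both orders are optimal.

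Suppose each of $K$ systems is re-optimized for every scenario of an uncertain input and is ranked by its mean optimal value. For small $\epsilon$ and $\alpha$ and for $0\le\mu\le 1/2$, the minimax expected number of black-box calls needed to select an $\epsilon$-optimal system with confidence $1-\alpha$ is then
$$\Theta\!\left(K\epsilon^{-2}\log\frac1\alpha\,\log\frac{2}{\max\{\epsilon,\mu\}}\right).$$
For $\mu=0$, standard multilevel Monte Carlo pays the square of the last factor.

## 1 INTRODUCTION

This paper concerns the choice among finitely many systems, each of which is tuned after an uncertain input $\theta$ has been revealed. The problem has two levels:
$$\min_{k\in\{1,\dots,K\}}\ h(k)=\mathbb E_\theta[v(k,\theta)],\tag{1}$$
$$v(k,\theta)=\min_{x\in\mathcal X_k}\max_{y\in\mathcal Y_k}f(k,\theta,x,y).\tag{2}$$
The function $f$ is convex in $x$, concave in $y$, and available only through simulation. When $\mathcal Y_k$ is a single point, (2) is an ordinary stochastic convex program. When $\theta$ is also constant, we obtain the same-objective case of the problem of Wang, Kim and Zhou [1], without their strong convexity assumption. Three settings motivate the formulation.

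1. **Optimized systems under input uncertainty.** The scenario $\theta$ is drawn from a posterior on the input model. A design $k$ is chosen now, and an operating decision $x$ is chosen once $\theta$ is known. Quantities such as $h(k)$ are also the main term in the expected value of partial perfect information [3].
2. **Robust and constrained design.** The variable $y$ may weight competing input models. It may also be a bounded Lagrange multiplier for constraints in expectation.
3. **Risk-averse selection.** The mean in (1) is replaced by the conditional value-at-risk (CVaR). This extends the second motivating example of [1] to systems with an internal decision.

We use the fixed confidence and fixed tolerance (FCFT) criterion of [1]. Both [1] and [2] face the same obstacle. A finite run of an optimizer gives a biased estimate of $v(k,\theta)$, so classical selection procedures cannot be applied to it. Their remedy is to optimize until the bias is below the current tolerance. In (1), that work would have to be repeated for every scenario.

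We ask instead how cheaply one can produce a single replication of $v(k,\theta)$ that is noisy but almost unbiased. Under Assumption 1 below (bounded domain and bounded oracle moments), our contributions are as follows.

1. **A dimension-free sampler.** A replication with bias $b$ and bounded variance costs an expected $O(\log(2/b))$ subgradients and one function evaluation. With a known modulus $\mu>0$, it is exactly unbiased at cost $O(\log(2/\mu))$ (Theorem 1). This is the main result.
2. **The minimax cost of selection.** The sampler yields an FCFT procedure that is valid in finite samples (Theorem 2). For small $\epsilon$ and $\alpha$ and for $\mu\le1/2$, no black-box procedure improves its worst-case cost by more than a constant factor (Theorem 3). The sampler is therefore optimal too (Corollary 1).
3. **Risk aversion needs no second logarithm.** Take a convex lower level whose function evaluations also have a bounded sixteenth moment. Ranking by the CVaR of the optimal value, at a fixed risk level, has the same order of cost as ranking by its mean with $\mu=0$ (Theorem 4).

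We do not treat the case in [1] where the two levels have different objectives. For constant $\theta$, Theorem 1 supplies the missing replications, but the logarithm in the selection cost is unnecessary there. The selection lower bound concerns random $\theta$.

### Literature Review

#### Nested simulation

The closest earlier result is that of Giles and Goda [3]. They estimate an expected optimum over a *finite* decision set at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$. Their constant grows with the number of decisions, and they reach $O(\epsilon^{-2})$ under margin assumptions. Giles and Haji-Ali [4] adapt the inner sample size to the scenario under density assumptions. Syed and Wang [5] handle Lipschitz nestings with an arbitrarily small loss in the exponent.

The preprint [6] shows that a scalar convex penalty can force an extra $\log\log$ factor on adaptive nested simulation. Our lower bound also arises from a scalar nonlinearity, and its role here is to certify the sampler. For general nonsmooth continuous lower levels, we know of no earlier upper bound better than $O(\epsilon^{-2}\log^2(1/\epsilon))$.

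#### Unbiased estimation in stochastic optimization

Randomly truncated telescoping sums were developed by Rhee and Glynn [7]. Blanchet, Glynn and Pei [8] apply them to optimal values under smoothness and nondegeneracy conditions. Asi et al. [9] use them to reduce the bias in the minimizer of a strongly convex function. Hu et al. [10] use them in bi-level problems with scenario-dependent lower levels.

Several of our ingredients are known:

- the proximal point method and the monotonicity of its slopes [11, 12];
- weighted averaging for strongly convex problems [13], and its $O(1/m)$ counterpart for saddle points [14];
- proximal subroutines that return both a last and an averaged iterate [15];
- estimating a function difference from a subgradient at a random point of a segment [16];
- state-dependent Russian roulette, which goes back to particle transport [17].

The new step is to make the roulette's survival probability equal to the squared proximal slope. The variance and the cost are then both charged to the total squared distance that the method travels, and this distance is bounded.

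#### Ranking and selection

Si and Zheng [2] study optimized systems under a fixed budget, and [1] introduced the FCFT version. Our pruning step is the median elimination of Even-Dar, Mannor and Mansour [18]. The passage from a divergence bound to a selection lower bound follows Mannor and Tsitsiklis [19].

## 2 Problem Statement

We drop $k$ and $\theta$ from the notation when they are fixed. Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable or vector. The letters $C$ and $c$ denote positive universal constants.

Let $\partial f(z)$ be the set of $g=(g_x,g_y)$ such that, for all $(x',y')\in\mathcal Z$,
$$f(x',y)\ge f(z)+g_x\cdot(x'-x),\qquad f(x,y')\le f(z)-g_y\cdot(y'-y).$$

**Assumption 1.** The following hold for every system and scenario.

1. The sets $\mathcal X$ and $\mathcal Y$ are known compact convex subsets of Euclidean spaces, and $\mathcal Z$ has diameter at most 1.
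2. For a known $\mu\in[0,1]$, the function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The value $\mu=0$ is allowed.
3. A *gradient call* at $z$ returns $G(z)$ with $\mathbb EG(z)\in\partial f(z)$ and $\|G(z)\|_{16}\le1$.
4. A *function call* at $z$ returns $F(z)$ with $\mathbb EF(z)=f(z)$ and $\|F(z)\|_2\le1$.

Each call uses fresh randomness. The unit bounds are a choice of scale, so bounded and norm-sub-Gaussian subgradients are covered. Under the assumption, $f$ is Lipschitz, it has a saddle point $z^*$, and $v=f(z^*)\in[-1,1]$.

A procedure may draw new scenarios and may make calls on any scenario drawn earlier. It is *black-box*: it learns about a scenario only through the outputs of these calls. Its cost is the number of calls. It must stop almost surely and return $\bar k$ with
$$\mathbb P\Big(h(\bar k)\le\min_kh(k)+\epsilon\Big)\ge1-\alpha.\tag{3}$$
Throughout, $\epsilon\in(0,1]$ and $\alpha\in(0,1/4]$.

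## 3 Multi-stage Framework

### 3.1 Two Direct Approaches

The first approach draws about $\epsilon^{-2}$ scenarios and solves each to accuracy $\epsilon$. It costs $O(\epsilon^{-4})$ calls per system.

The second is multilevel Monte Carlo. A run of $4^t$ calls estimates $v$ with root-mean-square error $O(2^{-t})$. For $t\le T\approx\log_2(1/\epsilon)$, compute the difference between runs $t$ and $t-1$ with probability $4^{-t}$, and multiply it by $4^t$. Each level adds $O(1)$ to the variance and $O(1)$ to the expected cost. The total per system is $O(\epsilon^{-2}T^2)$.

This second calculation allows a scenario to be difficult at every scale at once. Our sampler exploits the fact that a convex–concave problem on a bounded Euclidean domain cannot be.

### 3.2 Multi-Stage Pruning–Replication Framework

The framework uses a routine $\mathrm{Est}(k,\eta,\gamma)$ that estimates $h(k)$ within $\eta$ with probability at least $1-\gamma$. For problem (1), the routine produces replications with bias at most $\eta/2$ by the method of Section 5, each on a new scenario. It forms $\lceil8\log(1/\gamma)\rceil$ averages of $\lceil C\eta^{-2}\rceil$ replications each, and returns their median.

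> **Algorithm 1: Pruning–Replication Framework**
>
> 1. Set $\mathcal R_1=\{1,\dots,K\}$ and $i=1$.
> 2. While $|\mathcal R_i|>1$:
>    - Set $\epsilon_i=\frac\epsilon8(3/4)^{i-1}$ and $\alpha_i=\alpha2^{-i}/3$.
>    - Run $\mathrm{Est}(k,\epsilon_i,\alpha_i)$ for every $k\in\mathcal R_i$.
>    - Let $\mathcal R_{i+1}$ contain the $\lceil|\mathcal R_i|/2\rceil$ systems with the smallest estimates, and increase $i$.
> 3. Output the remaining system.

## 4 Pruning Step

Pruning needs nothing from the lower level beyond the guarantee of Est.

**Lemma 1.** *Suppose that, for $\eta\in(0,1]$ and $\gamma\in(0,1/2]$, Est has the stated accuracy and has expected cost at most $A\eta^{-2}\log(1/\gamma)\log(2/\max\{\eta,\mu\})$. Then Algorithm 1 satisfies (3), and its expected cost is at most*
$$CAK\epsilon^{-2}\log(1/\alpha)\log(2/\max\{\epsilon,\mu\}).$$

## 5 Optimization Step

### 5.1 Two Subroutines

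Let $\varphi$ be 1-strongly convex–concave. Let $H_\ell$ be random directions whose conditional means lie in $\partial\varphi(z_{\ell-1})$. For $\ell=1,\dots,m$, run
$$z_\ell=\Pi_{\mathcal Z}\Big(z_{\ell-1}-\frac{2}{\ell+1}H_\ell\Big),\qquad \bar z=\frac{2}{m(m+1)}\sum_{\ell=1}^m\ell z_{\ell-1}.\tag{4}$$
We use (4) in two ways.

- $\mathrm{Prox}(a,\lambda,m)$ starts at $z_0=a\in\mathcal Z$ and returns $(z_m,\bar z)$. It takes
$$\varphi=\lambda f+\tfrac12|x-a_x|^2-\tfrac12|y-a_y|^2,\qquad H_\ell=\lambda G(z_{\ell-1})+z_{\ell-1}-a.$$
The saddle point of this $\varphi$ is denoted $\operatorname{prox}_\lambda(a)$. Put $\Lambda=\lambda$.
- $\mathrm{Solve}(m)$, defined for $\mu>0$, starts at any fixed point of $\mathcal Z$ and returns $\bar z$. It takes $\varphi=f/\mu$ and $H_\ell=G(z_{\ell-1})/\mu$. Put $\Lambda=1/\mu$.

**Lemma 2.** *In either case, let $p$ be the saddle point of $\varphi$ and let $\delta=\Lambda/\sqrt m$. There is a random variable $W\ge0$ with $\|W\|_{16}\le C$ such that*
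$$|z_m-p|\le\delta W,\qquad|\bar z-p|\le\delta W,\qquad|\varphi(\bar z)-\varphi(p)|\le\delta^2W^2.\tag{5}$$
*For Prox, every saddle point $z^*$ of $f$ also satisfies*
$$\mathbb E|z_m-z^*|^2+\mathbb E|\bar z-a|^2\le|a-z^*|^2+16\delta^2.\tag{6}$$

The second subroutine estimates a difference of values from gradient calls. With $\omega$ uniform on $[0,1]$, let $\mathrm{Diff}(z,z',m)$ be the average of $m$ independent copies of
$$G_x\big(x+\omega(x'-x),\,y\big)\cdot(x'-x)-G_y\big(x',\,y+\omega(y'-y)\big)\cdot(y'-y).$$
A Lipschitz convex function of one variable is the integral of any selection of its subgradients. Hence Diff has mean $f(z')-f(z)$. By Burkholder's inequality (Appendix A),
$$\big\|\mathrm{Diff}(z,z',m)-f(z')+f(z)\big\|_8\le C|z'-z|/\sqrt m.\tag{7}$$

### 5.2 Proximal Roulette

> **Algorithm 2: Proximal Roulette with $T$ stages**
>
> 1. Set $\delta=T^{-1/2}$, $\lambda_t=2^t\delta$ and $\pi_1=1$. Choose $a_0=w_0\in\mathcal Z$.
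> 2. Set $\hat v=F(w_0)$, and draw $U$ uniformly from $[0,1]$.
> 3. For $t=1,\dots,T$, as long as $U\le\pi_t$:
>    - **Advance.** Set $(a_t,w_t)=\mathrm{Prox}(a_{t-1},\lambda_t,4^t)$.
>    - **Record.** Set $\Delta_t=\mathrm{Diff}(w_{t-1},w_t,4^t)$ and add $\Delta_t/\pi_t$ to $\hat v$.
>    - **Probe.** Let $a_t'$ be the last iterate of an independent run of $\mathrm{Prox}(a_{t-1},\lambda_t,4^t)$. Set
> $$s_t=\frac{|a'_t-a_{t-1}|+\delta}{\lambda_t},\qquad\pi_{t+1}=\min\{\pi_t,s_t^2\}.$$
> 4. Output $\hat v$.

To see the idea, ignore the noise and let $D_t$ be the length of step $t$. The proximal point method satisfies $\sum_tD_t^2\le1$, and its slopes $D_t/\lambda_t$ do not increase. After a step with slope $s$, the next stage changes the value by $O(\lambda_ts^2)$.

If that stage is run with probability $s^2$, it contributes about $\lambda_t^2s^2=D_t^2$ to the variance. It contributes about $4^ts^2=TD_t^2$ to the cost. The two sums are $O(1)$ and $O(T)$.

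With noise, a slope can be underestimated, and it can also rise again later. The proof of the next lemma controls both effects. In its statement, $w_T$ is the point that would be reached if all stages were run.

**Lemma 3.** *Algorithm 2 makes one function call and an expected number of at most $CT$ gradient calls. Moreover,*
$$\mathbb E\hat v=\mathbb Ef(w_T),\qquad\|f(w_T)-v\|_2\le C\sqrt T\,2^{-T},\qquad\mathbb E\hat v^2\le C.$$

### 5.3 Removing the Bias under Strong Convexity

Suppose $\mu>0$, and take the least $T\ge1$ with $\sqrt T2^{-T}\le\mu$. Let $n_j=4^j\lceil\mu^{-2}\rceil$. Let $u_0$ be an independent copy of $w_T$, and let $u_j=\mathrm{Solve}(n_j)$ for $j\ge1$.

Select at most one index $j\ge1$, taking $j$ with probability $\mu^28^{-j}$. If $j$ is selected, compute $u_{j-1}$ and $u_j$, and add
$$\mu^{-2}8^j\,\mathrm{Diff}(u_{j-1},u_j,n_j)\tag{8}$$
to the output of Algorithm 2. This is a single-term estimator in the sense of [7].

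**Theorem 1.** *Suppose Assumption 1 holds. Let $b\in[0,1]$ and $\eta=\max\{b,\mu\}>0$. There is an estimator $\hat v$ with*
$$|\mathbb E\hat v-v|\le b,\qquad\mathbb E\hat v^2\le C,$$
*that makes one function call and an expected number of at most $C\log(2/\eta)$ gradient calls. In particular, it can be exactly unbiased whenever $\mu>0$. The constant $C$ does not depend on the dimension.*

## 6 Statistical Validity and Optimality

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies (3). It makes at most $CK\epsilon^{-2}\log(1/\alpha)$ function calls. Its expected number of gradient calls is at most*
$$CK\epsilon^{-2}\log(1/\alpha)\log(2/\max\{\epsilon,\mu\}).$$

The matching lower bound allows a procedure to revisit scenarios and to allocate its calls in any adaptive way.

**Theorem 3.** *Let $K\ge2$, $\epsilon\le1/128$ and $\mu\le1/2$. Suppose a black-box procedure satisfies (3) on every instance obeying Assumption 1 with modulus $\mu$. Then, on some instance with $\mathcal X=[-1/2,1/2]$ and $\mathcal Y$ a single point, its expected total number of calls is at least*
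$$cK\epsilon^{-2}\log(1/\alpha)\log(2/\max\{\epsilon,\mu\}).$$

**Corollary 1.** *Let $0<\eta=\max\{b,\mu\}\le1/512$. Suppose an estimator of $v$ has bias at most $b$, variance at most $V$ and expected total cost at most $N$, on every problem obeying Assumption 1 with modulus $\mu$. Then*
$$(1+V)N\ge c\log(2/\eta).$$

## 7 Application: Risk-Averse Selection of an Optimized System

Fix $\beta\in(0,1)$ and let $\mathcal Y$ be a single point. Using the representation of [20], replace (1) by
$$h(k)=\mathrm{CVaR}_\beta\big(v(k,\theta)\big)=\min_{\zeta\in[-1,1]}\Big\{\zeta+\frac{\mathbb E_\theta(v(k,\theta)-\zeta)_+}{1-\beta}\Big\}.\tag{9}$$

The second example of [1] has this form with no decision $x$. There it is rewritten with the positive part applied to a single simulation output. By Jensen's inequality that gives an upper bound, which is generally strict. For constant $\theta$, for instance, it turns the mean of the output into its CVaR. The inner expectation therefore has to be kept.

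Formula (9) appears to add a second nonsmooth layer on top of the optimization. However,
$$(v-\zeta)_+=\min_{x\in\mathcal X}\max_{y\in[0,1]}y\,\big(f(x)-\zeta\big),\tag{10}$$
so the two layers form a single convex–concave problem, to which Theorem 1 applies.

**Theorem 4.** *Suppose Assumption 1 holds with $\mu=0$, the set $\mathcal Y$ is a single point, and $\|F(z)\|_{16}\le1$. For objective (9), a black-box procedure satisfies (3) with expected cost at most*
$$C_\beta K\epsilon^{-2}\log(1/\alpha)\log(2/\epsilon),$$
*where $C_\beta$ depends only on $\beta$. For $K\ge2$ and $\epsilon\le1/128$, this order cannot be improved.*

## 8 Conclusion

Under Assumption 1, an optimized system can be treated as an ordinary simulated system with bounded variance. The price is an expected logarithmic number of subgradients per replication, in any dimension, and this price is optimal. Known curvature removes the bias entirely.

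The bounds concern expected cost, and we have not optimized their constants. We leave open whether a bounded second moment of the subgradients suffices.

## Appendix A: Preliminaries

For Hilbert-valued martingale differences $d_\ell$ and $q\ge2$, Burkholder's inequality [21] and Minkowski's inequality give
$$\Big\|\sum d_\ell\Big\|_q\le C_q\Big\|\Big(\sum|d_\ell|^2\Big)^{1/2}\Big\|_q\le C_q\Big(\sum\|d_\ell\|_q^2\Big)^{1/2}.$$
The constant $C_q$ depends only on $q$.

Define $\Gamma_\varphi(z,u)=\varphi(z_x,u_y)-\varphi(u_x,z_y)$. It is antisymmetric and convex in $z$. If $\varphi$ is $\kappa$-strongly convex–concave and $g\in\partial\varphi(z)$, adding the two subgradient inequalities gives
$$g\cdot(z-u)\ge\Gamma_\varphi(z,u)+\tfrac\kappa2|z-u|^2.\tag{11}$$
In particular, $\partial f$ is monotone. We use two further facts.

**(F1)** If $p=\operatorname{prox}_\lambda(a)$, the optimality conditions give $(a-p)/\lambda\in\partial f(p)$. For a second pair $(a',p')$, monotonicity then gives
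$$|p-p'|^2+|(a-p)-(a'-p')|^2\le|a-a'|^2.$$
So $\operatorname{prox}_\lambda$ and $I-\operatorname{prox}_\lambda$ are both nonexpansive. Monotonicity also gives $|a-p|\le\lambda|g|$ for every $g\in\partial f(a)$. Taking $g=\mathbb EG(a)$ shows that $|a-p|\le\lambda$.

**(F2)** If $g\in\partial f(z)$ and $g'\in\partial f(z')$, then
$$|f(z)-f(z')|\le(|g|+|g'|)\,|z-z'|.$$
Indeed, $f(z)+g_x\cdot(x'-x)\le f(x',y)\le f(z')-g_y'\cdot(y-y')$, and the roles of $z$ and $z'$ can be exchanged.

## Appendix B: Proof of Lemma 1

Condition on $\mathcal R_i$, and let $k^\circ$ be its best member. By Markov's inequality, the following both hold with probability at least $1-3\alpha_i$:

- the estimate of $k^\circ$ is accurate to $\epsilon_i$;
- fewer than half of the estimates are inaccurate.

On this event, some retained system $k$ has an accurate estimate. Either $k^\circ$ is retained or $h(k)\le h(k^\circ)+2\epsilon_i$. Since $\sum_i2\epsilon_i=\epsilon$ and $\sum_i3\alpha_i=\alpha$, property (3) follows.

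In every executed round, $|\mathcal R_i|\le K2^{2-i}$. With $L=\log(2/\max\{\epsilon,\mu\})$, the expected cost is therefore at most
$$CAK\epsilon^{-2}\sum_{i\ge1}(8/9)^i\big(\log(1/\alpha)+i\big)(L+i).$$
This gives the stated bound. ∎

## Appendix C: Proof of Lemma 2

Let $\gamma_\ell=2/(\ell+1)$, and let $e_\ell$ be $H_\ell$ minus its conditional mean. For Prox,
$$|z_\ell-a|\le(1-\gamma_\ell)|z_{\ell-1}-a|+\gamma_\ell\lambda|G(z_{\ell-1})|,$$
so $\|z_\ell-a\|_{16}\le\lambda$ by induction. In both cases it follows that $\|H_\ell\|_{16}\le2\Lambda$. Also, $e_\ell$ has conditional $L^{16}$ norm at most $2\Lambda$, and $|z_0-p|\le\Lambda$.

Write $\Gamma=\Gamma_\varphi$. By (11) and the nonexpansiveness of the projection, every $u\in\mathcal Z$ satisfies
$$|z_\ell-u|^2\le(1-\gamma_\ell)|z_{\ell-1}-u|^2-2\gamma_\ell\Gamma(z_{\ell-1},u)-2\gamma_\ell e_\ell\cdot(z_{\ell-1}-u)+\gamma_\ell^2|H_\ell|^2.$$
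Let $A_\ell=\ell(\ell+1)/2$. Then $A_\ell(1-\gamma_\ell)=A_{\ell-1}$, $A_\ell\gamma_\ell=\ell$ and $A_\ell\gamma_\ell^2\le2$. Multiply by $A_\ell$, sum up to $n$, and use the convexity of $\Gamma(\cdot,u)$. With $\bar z_n$ the weighted average after $n$ steps, we get
$$|z_n-u|^2+2\Gamma(\bar z_n,u)\le Q_n+M_n+2S_n\cdot(u-p),\tag{12}$$
where
$$Q_n=\frac2{A_n}\sum_{\ell\le n}|H_\ell|^2,\qquad M_n=-\frac2{A_n}\sum_{\ell\le n}\ell e_\ell\cdot(z_{\ell-1}-p),\qquad S_n=\frac1{A_n}\sum_{\ell\le n}\ell e_\ell.$$
Here $\|Q_n\|_8\le16\Lambda^2/(n+1)$ and $\|S_n\|_{16}\le C\Lambda/\sqrt n$.

Set $\rho=\max_{0\le n\le m}(n+1)\|z_n-p\|_{16}^2/\Lambda^2$, which is finite. Burkholder's inequality gives
$$\|M_n\|_8\le\frac{C}{A_n}\Big(\sum_{\ell\le n}\ell^2\Lambda^2\,\frac{\rho\Lambda^2}{\ell}\Big)^{1/2}\le\frac{C\Lambda^2\sqrt\rho}{n+1}.$$
Since $0\in\partial\varphi(p)$, inequality (11) gives $\Gamma(z,p)\ge|z-p|^2/2$. Taking $u=p$ in (12) therefore yields $\rho\le16+C\sqrt\rho$. Hence $\rho\le C$.

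For general $u$, use $2S_m\cdot(u-p)\le|u-z_m|^2+2|S_m|^2+|z_m-p|^2$ in (12). This gives
$$2\sup_u\Gamma(\bar z,u)\le Q_m+M_m+2|S_m|^2+|z_m-p|^2.$$
Define $W\ge0$ by
$$\delta^2W^2=|z_m-p|^2+2\sup_u\Gamma(\bar z,u).$$
The estimates above give $\|W\|_{16}\le C$ and the first two bounds in (5). Both $\varphi(\bar z)$ and $\varphi(p)$ lie between $\min_x\varphi(x,\bar z_y)$ and $\max_y\varphi(\bar z_x,y)$. That interval has length $\sup_u\Gamma(\bar z,u)$, which gives the third bound.

For Prox,
$$2\Gamma(\bar z,z^*)=2\lambda\Gamma_f(\bar z,z^*)+|\bar z-a|^2-|z^*-a|^2,$$
and $\Gamma_f(\bar z,z^*)\ge0$. Taking expectations in (12) with $u=z^*$ and $n=m$ proves (6). ∎

## Appendix D: Proof of Lemma 3

For the analysis, define the variables of all $T$ stages regardless of $U$. They are then independent of $U$. Put
$$p_t=\operatorname{prox}_{\lambda_t}(a_{t-1}),\qquad D_t=|a_{t-1}-p_t|.$$
Let $W_t$ and $W_t'$ be the variables of Lemma 2 for the advance and the probe. That lemma applies conditionally on the past, with the same $\delta=\lambda_t/2^t$ at every stage.

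Set $p_0=a_0$, $D_0=W_0=0$ and $\lambda_0=\delta$. For every $t\ge0$, the set $\partial f(p_t)$ contains a vector of norm at most $(D_t+\delta)/\lambda_t$. This follows from (F1) for $t\ge1$ and from Assumption 1 for $t=0$. By (5) and the definition of $\varphi$,
$$\lambda_t|f(w_t)-f(p_t)|\le C(D_t^2+\delta^2W_t^2).\tag{13}$$

**Step 1: the distance budget.** Summing (6) gives
$$\sum_t\mathbb E|w_t-a_{t-1}|^2\le1+16T\delta^2=17.$$
Since $D_t\le|w_t-a_{t-1}|+\delta W_t$,
$$\sum_{t=0}^T\mathbb E(D_t+\delta)^2\le C.\tag{14}$$

**Step 2: mean and cost.** The output is
$$\hat v=F(w_0)+\sum_t\frac{\Delta_t\mathbf 1\{U\le\pi_t\}}{\pi_t}.$$
Averaging over $U$ and telescoping gives $\mathbb E\hat v=\mathbb Ef(w_T)$. By (F2) and $0\in\partial f(z^*)$, we have $|f(p_T)-v|\le2/\lambda_T$. Together with (13) and $D_T,\delta\le1$, this gives
$$\|f(w_T)-v\|_2\le C/\lambda_T=C\sqrt T2^{-T}.$$

Stage $t$ uses $4^{t+1}$ gradient calls. For $t\ge2$,
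$$\pi_t\le s_{t-1}^2\le\frac{(D_{t-1}+\delta+\delta W'_{t-1})^2}{4^{t-1}\delta^2}.$$
By (14), the expected number of gradient calls is at most $C/\delta^2=CT$.

**Step 3: slopes cannot rise much.** Define
$$R_t=\sum_{l=1}^{t-1}(W_l-2^{t-1-l})_+.$$
Since $(W-r)_+\le W^2/r$ for $r>0$, we have $\|R_t\|_8\le C$. We claim that
$$D_t\le2^{t-i}(D_i+\delta)+\delta R_t\qquad(0\le i\le t).\tag{15}$$

The case $i=t$ is trivial. The case $i=0$ follows from $D_t\le\lambda_t$.

For $1\le i<t$, follow the exact trajectory $q_i=p_i$, $q_l=\operatorname{prox}_{\lambda_l}(q_{l-1})$. By (F1), its slopes do not increase, so $|q_{t-1}-q_t|\le2^{t-i}D_i$. By (5) and the nonexpansiveness of the proximal map,
$$|a_{t-1}-q_{t-1}|\le\delta\sum_{l=i}^{t-1}W_l.$$
The nonexpansiveness of $I-\operatorname{prox}_{\lambda_t}$ now gives
$$D_t\le2^{t-i}D_i+\delta\sum_{l=i}^{t-1}W_l.$$
The last sum is at most $2^{t-i}-1+R_t$, which proves (15).

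For $t\ge1$, define
$$B_t=\min_{0\le i<t}2^{t-i}(D_i+\delta).$$
The definition and (14) give
$$\delta\le B_t\le\lambda_t,\qquad B_{t+n}\le2^nB_t,\qquad\sum_t\mathbb EB_t^2\le C.\tag{16}$$
By (15), $D_t\le B_t+\delta R_t$ and $D_{t-1}\le B_t+\delta R_{t-1}$.

**Step 4: the size of an increment.** We have
$$|p_t-p_{t-1}|\le D_t+\delta W_{t-1},\qquad|w_t-w_{t-1}|\le D_t+\delta W_t+2\delta W_{t-1}.$$
By (F2),
$$\lambda_t|f(p_t)-f(p_{t-1})|\le(D_t+2D_{t-1}+3\delta)(D_t+\delta W_{t-1}).$$
By (7), there is $N_t\ge0$ with $\|N_t\|_8\le C$ and
$$\lambda_t|\Delta_t-f(w_t)+f(w_{t-1})|\le\delta N_t|w_t-w_{t-1}|.$$
Combining these bounds with (13) and Step 3 gives
$$\lambda_t|\Delta_t|\le C(B_t+\delta V_t)^2,\tag{17}$$
where
$$V_t=1+R_t+R_{t-1}+W_t+W_{t-1}+N_t,\qquad\|V_t\|_8\le C.$$

**Step 5: the roulette weights.** Let $\mathcal G$ be generated by all the advances and records. Each probe uses separate randomness, so $\mathbb E[(W_i')^4\mid\mathcal G]\le C$.

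Put $\sigma=B_t/\lambda_t\le1$, which is $\mathcal G$-measurable. For $1\le i<t$,
$$s_i\ge2^{-i}\qquad\text{and}\qquad s_i\ge\frac{D_i+\delta}{\lambda_i}-2^{-i}W_i'\ge\sigma-2^{-i}W_i'.$$
Thus $s_i<\sigma/2$ forces $W_i'>2^{i-1}\sigma$, and so
$$\frac1{\pi_t}\le\frac4{\sigma^2}+\sum_{1\le i<t}4^i\,\mathbf 1\{W_i'>2^{i-1}\sigma\}.$$
By Markov's inequality,
$$\mathbb E[\pi_t^{-1}\mid\mathcal G]\le\frac4{\sigma^2}+C\sum_{i\ge1}4^i\min\{1,(2^i\sigma)^{-4}\}\le\frac{C}{\sigma^2}=\frac{C\lambda_t^2}{B_t^2}.\tag{18}$$

**Step 6: the second moment.** Since $\pi_t$ does not increase in $t$, averaging over $U$ gives
$$\mathbb E\big(\hat v-F(w_0)\big)^2\le2\sum_{t\le t'}\mathbb E\frac{|\Delta_t||\Delta_{t'}|}{\pi_t}.$$
Fix $t\le t'$ and put $n=t'-t$. By (17) and (18), the corresponding term is at most
$$C2^{-n}\,\mathbb E\Big[\Big(1+\frac{\delta^2V_t^2}{B_t^2}\Big)\big(B_{t'}^2+\delta^2V_{t'}^2\big)\Big].$$
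By (16) and $V_t\ge1$, the bracket is at most
$$B_{t'}^2+2\delta^2V_t^2V_{t'}^2+V_t^2\min\{B_{t'}^2,4^n\delta^2\}.$$

Consider the last term. If $V_t^2\le2^{n/2}$, it is at most $2^{n/2}B_{t'}^2$. Otherwise $4^n\le2^{n/2}V_t^6$, and it is at most $2^{n/2}\delta^2V_t^8$. Therefore
$$\mathbb E\big(\hat v-F(w_0)\big)^2\le C\sum_{t'=1}^T\sum_{n\ge0}2^{-n/2}\big(\mathbb EB_{t'}^2+\delta^2\big)\le C,$$
by (16) and $T\delta^2=1$. Since $\mathbb EF(w_0)^2\le1$, the lemma follows. ∎

## Appendix E: Proofs of Theorems 1 and 2

*Theorem 1.* If $b\ge\mu$, take the least $T$ for which the bias bound of Lemma 3 is at most $b$. Then $T\le C\log(2/b)$.

If $b<\mu$, use the estimator of Section 5.3. There $T\le C\log(2/\mu)$ and $4^T\le4T/\mu^2$. For every $j\ge0$,
$$\|u_j-z^*\|_2\le C2^{-j},\qquad\|f(u_j)-v\|_2\le C\mu4^{-j}.$$
For $j\ge1$ this follows from Lemma 2. For $j=0$ it follows from Lemma 3 and the diameter bound. By (7),
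$$\|\mathrm{Diff}(u_{j-1},u_j,n_j)\|_2\le C\mu4^{-j}.$$

The mean of the correction (8) is therefore an absolutely convergent telescoping series. Its sum is $v-\mathbb Ef(w_T)$, so the corrected estimator is unbiased. The correction has second moment at most $C\sum_j8^j16^{-j}\le C$. Its expected cost is at most
$$C\mu^24^T+C\sum_{j\ge1}\mu^28^{-j}n_j\le CT.\qquad∎$$

*Theorem 2.* A replication on a new scenario has bounded variance, and its mean is within $\eta/2$ of $h(k)$. By Chebyshev's inequality, each average in Est is within $\eta$ of $h(k)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\gamma$.

Lemma 1 now gives (3) and the bound on gradient calls. Each replication makes one function call, so the sum in Appendix B, without its last factor, bounds the function calls. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 1

**The instances.** A scenario carries a hidden label $s\in[-1/2,1/2]$. Each call draws a sign $\xi\in\{-1,1\}$ with mean $s$, and
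$$F(x)=\tfrac12\xi x+\tfrac\mu2x^2,\qquad G(x)=\tfrac12\xi+\mu x.$$
Assumption 1 holds. We reveal $\xi$ itself, which can only help the procedure. The optimal value is $0$ for $s=0$, and it is $-|s|/4+\mu/8$ for $|s|\ge\mu$.

Let
$$J=\Big\lfloor\log_2\frac1{\max\{\mu,64\epsilon\}}\Big\rfloor.$$
Then $J\ge1$ and $J\ge c\log(2/\max\{\epsilon,\mu\})$. For $j=1,\dots,J$, put
$$r_j=2^{-j},\qquad d_j=\frac{r_j}4-\frac\mu8\ge\frac{r_j}8,\qquad\psi_j=\frac{4\epsilon}{d_j}\le\frac{32\epsilon}{r_j}\le\frac12.$$

We define two laws for the label. Both first draw $j$ uniformly from $\{1,\dots,J\}$.

- Under $P_0$, the label is $0$ with probability $1/2$.
- Under $P_1$, the label is $0$ with probability $(1-\psi_j)/2$.

Otherwise the label is $\pm r_j$ with a fair sign. The mean optimal value under $P_1$ is lower than under $P_0$ by exactly $2\epsilon$.

**One scale.** Let $\xi_1,\xi_2,\dots$ be fair signs. Let $\tau$ be a bounded stopping time, which may use independent randomness. For $0<r\le1/2$, define the martingale
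$$M_n=\tfrac12\prod_{l\le n}(1+r\xi_l)+\tfrac12\prod_{l\le n}(1-r\xi_l).$$
We claim that
$$\mathbb E\frac{(M_\tau-1)^2}{M_\tau+1}\le C\,\mathbb E\min\{1,r^4\tau^2\}.\tag{19}$$

With $S_n=\sum_{l\le n}\xi_l$, we have $M_n=(1-r^2)^{n/2}\cosh(S_n\operatorname{artanh}r)$. Let $\sigma$ be the first $n$ with $r|S_n|\ge1$ or $r^2n\ge1$. Put $\nu=\min\{\tau,\sigma\}$ and $X=r^2(S_\nu^2+\nu)$. Then $X\le4$ and $|M_\nu-1|\le CX$.

On $\{\tau<\sigma\}$, the integrand in (19) is at most $CX^2$. On $\{\tau\ge\sigma\}$, it is at most $M_\tau+1$. By optional stopping, $M_\tau$ can be replaced by $M_\nu$ in the expectation over that event. There $X\ge1$, so $M_\nu+1\le CX^2$.

The left side of (19) is thus at most $C\,\mathbb EX^2$. Burkholder's inequality bounds this by $Cr^4\mathbb E\nu^2$. Since $\nu\le\tau$ and $r^2\nu\le5/4$, the claim follows.

**One scenario.** The *null* instance gives every system the law $P_0$. Alternative $k$ changes the law of system $k$ to $P_1$.

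Observe the procedure for its first $n$ calls. Index the scenarios of system $k$ in the order of their first call, and let $\tau_i$ count the calls on scenario $i$. Given all other scenarios and the procedure's own randomness, $\tau_i$ is a bounded stopping time for the signs of scenario $i$.

Let $M^j$ be the martingale above with $r=r_j$, evaluated on these signs at time $\tau_i$. Relative to fair signs, the observations have likelihood
$$\mathcal L_0=\frac1{2J}\sum_j(1+M^j)$$
under $P_0$. Under $P_1$ they have likelihood $\mathcal L_0(1+Z_i)$, where
$$Z_i=\frac1{2J\mathcal L_0}\sum_j\psi_j(M^j-1).$$
We have $|Z_i|\le1/2$. Optional stopping gives $\mathbb E_{\rm null}Z_i=0$.

Let $\mathbb E_*$ denote the null conditioned on scenario $i$ having label $0$. By the Cauchy–Schwarz inequality and (19),
$$\mathbb E_{\rm null}Z_i^2=\mathbb E_*[\mathcal L_0Z_i^2]\le\frac1{2J}\sum_j\psi_j^2\,\mathbb E_*\frac{(M^j-1)^2}{M^j+1}\le\frac{C\epsilon^2}J\,\mathbb E_*\sum_j\min\{r_j^{-2},r_j^2\tau_i^2\}.$$
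Splitting the last sum at $r_j^{-2}=\tau_i$ gives two geometric series with total at most $C\tau_i$. The label $0$ has probability $1/2$, so $\mathbb E_*\tau_i\le2\,\mathbb E_{\rm null}\tau_i$. Hence
$$\mathbb E_{\rm null}Z_i^2\le\frac{C\epsilon^2}J\,\mathbb E_{\rm null}\tau_i.$$

**All scenarios.** The likelihood ratio of alternative $k$ to the null is $\prod_i(1+Z_i)$. Also, $-\log(1+Z)\le-Z+Z^2$ for $|Z|\le1/2$. Let $\mathcal N_k$ be the total number of calls on system $k$. The Kullback–Leibler divergence of the first $n$ calls, from the null to alternative $k$, is then at most
$$C\epsilon^2\,\mathbb E_{\rm null}\mathcal N_k/J.$$

At least $K-1$ systems are selected with probability at most $1/2$ under the null. Each such $k$ is selected with probability at least $1-\alpha$ under alternative $k$, since it is then the only $\epsilon$-optimal system. Apply the data-processing inequality to the event that the procedure stops within $n$ calls and selects $k$. Letting $n\to\infty$ gives
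$$\frac{C\epsilon^2}J\,\mathbb E_{\rm null}\mathcal N_k\ge\frac12\log\frac1{4\alpha(1-\alpha)}\ge c\log\frac1\alpha.$$
Summing over these systems proves Theorem 3. ∎

*Corollary 1.* Take $K=2$, $\alpha=1/4$ and $\epsilon=4\eta$. On a new scenario, the estimator has variance at most $V+4$ and bias at most $\epsilon/4$.

For each system, average $\lceil128(V+4)/\epsilon^2\rceil$ such replications. With probability at least $3/4$, both averages are within $\epsilon/2$ of their targets. Choosing the smaller average therefore satisfies (3), at expected cost at most $C(1+V)N/\epsilon^2$. Theorem 3 gives the result. ∎

## Appendix G: Proof of Theorem 4

For a fixed $\zeta\in[-1,1]$, problem (10) has the gradient oracle $(yG(x),\,\zeta-F(x))$ and the function oracle $y(F(x)-\zeta)$. After rescaling by universal constants, it satisfies Assumption 1.

Let $\Phi(\zeta)$ be the convex function in braces in (9), and let $\Phi^*=h(k)$ be its minimum. By Theorem 1 and the median of averages, $\Phi(\zeta)$ can be estimated within $\eta\le1$, with failure probability $\gamma\le1/2$, at expected cost at most
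$$C_\beta\eta^{-2}\log(1/\gamma)\log(2/\eta).\tag{20}$$
We show that $\Phi^*$ can be estimated at the same order of cost, by a noisy interval search in the spirit of [22].

Let $I_0=[-1,1]$, $\tau_0=2+2/(1-\beta)$ and $\tau_i=2^{-i}\tau_0$. We maintain the following invariant: $I_i$ contains a minimizer of $\Phi$, and $\Phi\le\Phi^*+\tau_i$ on at least half of $I_i$. It holds for $i=0$.

In round $i$, divide $I_i$ into 64 equal cells. Estimate $\Phi$ within $\tau_i/16$ at the 65 grid points, and let $\hat\Phi_i$ be the least estimate. Mark the grid points whose estimates are at most $\hat\Phi_i+\tau_i/4$. Let $I_{i+1}$ be their convex hull, enlarged by one cell on each side and intersected with $I_i$.

Suppose all the estimates are accurate. By convexity, the interval
$$A=\{\zeta\in I_i:\Phi(\zeta)\le\Phi^*+\tau_i/8\}$$
has length at least four cells. It therefore contains at least four grid points, and
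$$\Phi^*-\tau_i/16\le\hat\Phi_i\le\Phi^*+3\tau_i/16.$$
Every grid point of $A$ is marked, so $A\subseteq I_{i+1}$. Every marked point satisfies $\Phi\le\Phi^*+\tau_i/2$. The hull of the marked points is at least three cells long, so it covers at least half of $I_{i+1}$. The invariant is preserved.

Stop after the first round $n$ with $\tau_n\le\eta$, and return $\hat\Phi_n$. Give each estimate in round $i$ the failure probability $\gamma2^{i-n-1}/65$. The total failure probability is then at most $\gamma$. The expected cost is at most
$$C_\beta\eta^{-2}\log(2/\eta)\sum_{i\le n}4^{i-n}\big(\log(1/\gamma)+n-i+1\big),$$
which has the order (20). Lemma 1 with $\mu=0$ gives the upper bound.

For the lower bound, take the instances of Appendix F with $\mu=0$. With probability $\beta$, replace each new scenario by one whose objective is the constant $-1/2$. All original optimal values exceed $-1/2$. The CVaR of the modified system therefore equals the mean optimal value of the original system.

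Any procedure for (9) thus gives a procedure for (1) on these instances, with no additional calls. The proof of Theorem 3 uses only these instances, so its bound applies. ∎
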